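\documentclass[hidelinks,onefignum,onetabnum]{siamart220329}

\usepackage{amsfonts}
\usepackage{bm}
\newsiamremark{remark}{Remark}
\newsiamthm{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\rm KL}}

\headers{A short convergence proof for the PR-NF}{}
\title{A short proof of Kullback--Leibler convergence for pseudo-reversible normalizing flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Yang, Wang, del-Castillo-Negrete, Cao and Zhang that a pseudo-reversible normalizing flow converges to its target in the Kullback--Leibler (KL) divergence. The original proof estimates the Jacobian determinants of two networks and of their composition. We observe that one of its hypotheses, a linear bound on the logarithmic gradient of the generated density, already turns convergence in distribution into KL convergence. Convergence in distribution follows in a few lines, either from universal approximation without derivatives or from convergence of the loss function. The argument needs no determinant estimate, no Gaussian tail bound, no bound on density ratios and no invertibility of the generator. It also shows that the determinant penalty in the loss is not needed for the theorem.
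\end{abstract}

\section{Introduction}

Particle simulations in plasma physics and fluid mechanics call for large numbers of samples of the final state of a stochastic differential equation (SDE). A normalizing flow \cite{papamakarios} can produce such samples without integrating trajectories, by applying a learned map to Gaussian noise. In the pseudo-reversible normalizing flow (PR-NF) of Yang, Wang, del-Castillo-Negrete, Cao and Zhang \cite{yang}, one network is fitted by maximum likelihood, and a second network, trained to be its approximate inverse, generates the samples. The main theorem of that paper \cite[Theorem 4.9]{yang} states that the generated density converges to the target in the KL divergence. Its proof rests on four preliminary results and uses permutation expansions of determinants, a three-region decomposition of an entropy integral, Gaussian tail integrals, and a change of variables through the composed networks. The later analysis of the conditional model \cite{yang2} builds on the same results, and we know of no shorter proof.

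In this paper we prove convergence in distribution first and then upgrade it, using only the gradient bound on the generated density assumed in \cite{yang}. The ingredients have known sources. Densities with this bound are the regular densities of Polyanskiy and Wu \cite[Proposition 1]{pw}, who control the KL divergence between two of them by their second moments and their quadratic Wasserstein distance. That is the closest general result; here we assume neither regularity of the target in this sense nor any moment of the generated samples. Passing from weak to pointwise convergence of equicontinuous densities is the converse to Scheff\'e's theorem of Boos \cite{boos} and Sweeting \cite{sweeting}, and dominated convergence is a standard tool for entropies, e.g., Ref.~\cite{piera}. For flows with an inexact inverse, Cheng et al.\ \cite{cheng} measure the inversion error in the Wasserstein distance, and Draxler et al.\ \cite{draxler} bound a Gaussian-smoothed KL divergence by the training loss. None of these results is invoked below.

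The argument improves on that of \cite{yang} in three respects. First, it consists of two short lemmas and estimates no derivative of either network. Second, it uses fewer hypotheses: the bounds on the Jacobian of the exact flow, the Gaussian tail, the density ratio bound and the determinant penalty all drop out. Third, it needs the reversibility loss only on compact sets. This is the form obtained in \cite[Theorem 4.7]{yang}, whereas the proof of \cite[Theorem 4.9]{yang} uses that loss on the whole space.

Section \ref{sec:setting} describes the target distribution, and Section \ref{sec:model} recalls the model and its loss. The proof occupies Section \ref{sec:analysis}. Section \ref{sec:examples} gives two examples that explain the role of the gradient bound.

\section{Problem setting}\label{sec:setting}

The target is a random vector $X\in\R^d$ with density $p_X$. In applications it comes from an SDE, but, as in \cite[Section 4]{yang}, the dynamics play no part in the analysis. Let $Z$ be standard normal in $\R^d$ with density $p_Z$. We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $\KL(p\,\|\,q)=\int p\log(p/q)\,d\bm x$.

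\begin{assum}\label{ass:target}
There is a $C^1$ diffeomorphism $\bm f$ of $\R^d$ such that
\begin{equation}\label{eq:target}
p_X(\bm x)=p_Z(\bm f(\bm x))\,|\det\mathbf J_{\bm f}(\bm x)|.
\end{equation}
The second moment $\E\|X\|^2$ and the entropy $H=-\E\log p_X(X)$ are finite.
\end{assum}

Thus $p_X$ is positive and continuous, and $\bm f^{-1}(Z)$ has the law of $X$. Assumption \ref{ass:target} follows from Assumptions 4.1 and 4.8 of \cite{yang}. The entropy is finite there because $\log|\det\mathbf J_{\bm f}|$ is bounded and $\E\|\bm f(X)\|^2=d$.

\section{The pseudo-reversible normalizing flow (PR-NF)}\label{sec:model}

\subsection{The architecture}
The model is a pair of single-hidden-layer networks $\bm h,\bm g:\R^d\to\R^d$, i.e., finite sums $\sum_j\bm a_j\,\sigma(\bm w_j\cdot\bm x+b_j)$ with a continuous nonpolynomial activation $\sigma$. They are meant to approximate $\bm f$ and $\bm f^{-1}$, respectively. The generated sample is $\widehat X=\bm g(Z)$.

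\subsection{The loss function}
Whenever the loss is mentioned, $\bm g$ is $C^1$ and $\bm h$ is a $C^1$ diffeomorphism of $\R^d$, as the definitions in \cite[Eqs.~(4.9)--(4.12)]{yang} presuppose. Put $\widetilde X=\bm h^{-1}(Z)$ and $\bm M=\bm g\circ\bm h$, so that
\begin{equation}\label{eq:tilde}
p_{\widetilde X}(\bm x)=p_Z(\bm h(\bm x))\,|\det\mathbf J_{\bm h}(\bm x)|
\quad\text{and}\quad \widehat X=\bm M(\widetilde X).
\end{equation}
The likelihood loss and the reversibility loss on a set $\Omega$ are
\[
\mathcal L_1=-\E\log p_{\widetilde X}(X),\qquad
\mathcal L_2(\Omega)=\int_\Omega p_X(\bm x)\Big(\|\bm M(\bm x)-\bm x\|^2+|\det\mathbf J_{\bm M}(\bm x)-1|\Big)d\bm x.
\]
We will use them only through
\begin{equation}\label{eq:ER}
\mathcal E=\mathcal L_1-H=\KL(p_X\,\|\,p_{\widetilde X}),\qquad
\mathcal R(\Omega)=\int_\Omega p_X(\bm x)\|\bm M(\bm x)-\bm x\|^2d\bm x\le\mathcal L_2(\Omega).
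\end{equation}

\section{Convergence analysis of the PR-NF model}\label{sec:analysis}

We consider a sequence of models and mark the associated objects with a subscript $n$. The theorem of \cite{yang} serves two purposes: it shows that networks approximating the exact flow achieve a small KL divergence, and that a small loss guarantees a small KL divergence. To cover both, we allow either of the following conditions:
\begin{itemize}
\item[(a)] $\bm g_n\to\bm f^{-1}$ pointwise;
\item[(b)] $\mathcal E_n\to0$, and $\mathcal R_n(\Omega)\to0$ for every compact $\Omega\subset\R^d$.
\end{itemize}
Section \ref{sec:exist} supplies networks satisfying (a). Section \ref{sec:weak} derives convergence in distribution from either condition, and Section \ref{sec:kl} upgrades it to KL convergence.

\subsection{Existence of a convergent approximation}\label{sec:exist}
The only fact needed about networks is the classical universal approximation theorem.

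\begin{lemma}[Theorems 3.1 and 4.1 in \cite{pinkus}]\label{lem:uat}
Let $k\ge0$ be an integer and let $\sigma\in C^k(\R)$ be nonpolynomial. On any compact set, every $C^k$ map $\R^d\to\R^d$ can be approximated uniformly, together with its derivatives up to order $k$, by single-hidden-layer networks.
\end{lemma}

The case $k=0$ gives networks with $\|\bm g_n-\bm f^{-1}\|<1/n$ on $B_n$, and these satisfy (a).

\subsection{Convergence in distribution}\label{sec:weak}
We use Pinsker's inequality \cite[Lemma 2.5]{tsybakov}, which states that $\|p-q\|_{L^1}\le\sqrt{2\KL(p\,\|\,q)}$ for probability densities $p$ and $q$.

\begin{lemma}\label{lem:weak}
Under Assumption \ref{ass:target}, each of {\rm(a)} and {\rm(b)} implies
\begin{equation}\label{eq:weak}
\E F(\widehat X_n)\to\E F(X)\quad\text{for every bounded Lipschitz }F:\R^d\to\R.
\end{equation}
\end{lemma}

\begin{proof}
Under (a), bounded convergence gives $\E F(\bm g_n(Z))\to\E F(\bm f^{-1}(Z))=\E F(X)$. Under (b), scale $F$ so that it is $1$-Lipschitz and $|F|\le1$. Since $\widehat X_n=\bm M_n(\widetilde X_n)$, the inequalities of Pinsker and Cauchy--Schwarz give, for every $r>0$,
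\begin{equation}\label{eq:split}
\begin{aligned}
|\E F(\widehat X_n)-\E F(X)|
&\le\|p_{\widetilde X_n}-p_X\|_{L^1}+\E|F(\bm M_n(X))-F(X)|\\
&\le\sqrt{2\mathcal E_n}+\sqrt{\mathcal R_n(B_r)}+2\Pr(\|X\|>r).
\end{aligned}
\end{equation}
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{Convergence of the KL divergence}\label{sec:kl}
The remaining hypothesis is the gradient bound of \cite[Assumption 4.8]{yang}.

\begin{assum}\label{ass:score}
Each $\widehat X_n$ has a positive differentiable density $q_n$, and there is a constant $A$ such that
\begin{equation}\label{eq:score}
\|\nabla q_n(\bm x)\|\le A(1+\|\bm x\|)\,q_n(\bm x)\quad\text{for all }\bm x\in\R^d\text{ and all }n.
\end{equation}
\end{assum}

The proof in \cite{yang} also takes this constant to be independent of the network, since it chooses the accuracy of the networks in terms of the constant. Section \ref{sec:uniform} shows that the theorem is false otherwise.

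\begin{lemma}\label{lem:upgrade}
Under Assumptions \ref{ass:target} and \ref{ass:score}, Eq.~\eqref{eq:weak} implies $\KL(p_X\,\|\,q_n)\to0$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:score} and the mean value theorem,
\begin{equation}\label{eq:osc}
|\log q_n(\bm y)-\log q_n(\bm x)|\le A\big(1+\|\bm x\|+\|\bm y-\bm x\|\big)\|\bm y-\bm x\|.
\end{equation}
Fix $\bm x$, and let $F_r$ be a Lipschitz probability density supported in the closed ball of radius $r$ about $\bm x$. The average $\E F_r(\widehat X_n)=\int F_r\,q_n$ lies between the minimum and the maximum of $q_n$ on this ball, so
\[
|\log q_n(\bm x)-\log\E F_r(\widehat X_n)|\le A(1+\|\bm x\|+r)\,r.
\]
As $n\to\infty$ the average tends to $\int F_r\,p_X>0$, which in turn tends to $p_X(\bm x)>0$ as $r\to0$. Hence $\varphi_n:=\log(p_X/q_n)\to0$ pointwise.

Passing to the limit, we see that Eq.~\eqref{eq:osc} also holds with $p_X$ in place of $q_n$. Therefore
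\begin{equation}\label{eq:phi}
|\varphi_n(\bm y)-\varphi_n(\bm x)|\le2A\big(1+\|\bm x\|+\|\bm y-\bm x\|\big)\|\bm y-\bm x\|.
\end{equation}
In particular $|\varphi_n(X)|\le\sup_k|\varphi_k(\bm 0)|+2A(1+\|X\|)\|X\|$, and the right side is integrable. Dominated convergence gives $\KL(p_X\,\|\,q_n)=\E\varphi_n(X)\to0$.
\end{proof}

The two lemmas yield Theorem 4.9 of \cite{yang}, under weaker hypotheses.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:target} and \ref{ass:score} hold. Suppose that the models satisfy {\rm(a)}, as the networks of Section \ref{sec:exist} do, or {\rm(b)}, as they do whenever $\mathcal L_1\to H$ and $\mathcal L_2\to0$ on compact sets. Then for every $\varepsilon>0$,
\[
\KL(p_X\,\|\,p_{\widehat X_n})<\varepsilon\quad\text{for all sufficiently large }n.
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:weak} and then Lemma \ref{lem:upgrade}.
\end{proof}

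The proof of the main theorem ends here. The rest of this section compares it with the other statements made in \cite[Section 4]{yang}.

\begin{remark}
The theorem can be stated for a single model. Given $p_X$, $A$ and $\varepsilon$, there is $\delta>0$ such that every model satisfying Assumption \ref{ass:score} with constant $A$, $\mathcal L_1<H+\delta$ and $\mathcal L_2(B_{1/\delta})<\delta$ has $\KL(p_X\,\|\,p_{\widehat X})<\varepsilon$. Otherwise the counterexamples for $\delta=1/n$ would satisfy (b) and contradict Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
The particular networks used in \cite[Theorems 4.6 and 4.7]{yang} are covered without appeal to those theorems. They come from Lemma \ref{lem:uat} with $k=1$, applied to $\bm f$ on $B_n$ and then to $\bm h_n^{-1}$ on $\bm h_n(B_n)$, accurately enough that $\bm h_n\to\bm f$ and $\bm M_n\to{\rm id}$ in $C^1$ on compact sets. Then $\mathcal L_2\to0$ on compact sets, and $p_{\widetilde X_n}\to p_X$ pointwise by Eqs.~\eqref{eq:target} and \eqref{eq:tilde}. The ratio bound in \cite[Assumption 4.4]{yang} gives $|\log(p_X/p_{\widetilde X_n})|\le C(1+\|\bm x\|^2)$, so $\mathcal E_n\to0$ by dominated convergence. This proves both theorems and condition (b). For the KL conclusion the ratio bound can be omitted, because Scheff\'e's lemma gives $\|p_{\widetilde X_n}-p_X\|_{L^1}\to0$ in Eq.~\eqref{eq:split} directly.
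\end{remark}

The proof in \cite{yang} also passes through an explicit bound in terms of the loss on all of $\R^d$. A bound of the same form follows from Eq.~\eqref{eq:phi} and the Jensen argument behind the Donsker--Varadhan formula, now without the determinant penalty.

\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:main}, let $m=(\E\|X\|^2)^{1/2}$. For every $n$ for which the loss is defined,
\[
\KL(p_X\,\|\,p_{\widehat X_n})\le\mathcal E_n+2A\Big((1+m)\sqrt{\mathcal R_n(\R^d)}+\mathcal R_n(\R^d)\Big).
\]
\end{corollary}

\begin{proof}
We may assume that the right side is finite. Then $\varphi_n(\bm M_n(X))$ is integrable by Eq.~\eqref{eq:phi}. Jensen's inequality and Eq.~\eqref{eq:tilde} give
\[
\E\varphi_n(\bm M_n(X))-\mathcal E_n
\le\log\E\bigg[e^{\varphi_n(\bm M_n(X))}\frac{p_{\widetilde X_n}(X)}{p_X(X)}\bigg]
=\log\E e^{\varphi_n(\widehat X_n)}=\log\int p_X=0.
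\]
Hence $\E\varphi_n(X)\le\mathcal E_n+\E|\varphi_n(\bm M_n(X))-\varphi_n(X)|$. Now apply Eq.~\eqref{eq:phi} and the Cauchy--Schwarz inequality.
\end{proof}

\section{Examples}\label{sec:examples}

Here, as in \cite{yang}, the gradient bound is a hypothesis on the networks, and universal approximation does not supply it. The following examples show that it cannot simply be dropped.

\subsection{Dependence of the constant on the network}\label{sec:uniform}
Let $d=1$, let $X$ be standard normal, and let $\sigma(t)=\log(1+e^t)$. Since $\sigma(t)-\sigma(-t)=t$, the identity is a network. For numbers $s_n\in(0,1)$, take $h_n=f={\rm id}$ and
\[
g_n(z)=s_nz+(1-s_n)\big(\sigma(z+n)-\sigma(z-n)-n\big).
\]
Then $g_n(0)=0$, $s_n\le g_n'\le1$, $|g_n''|\le1$, and $g_n'\to1$ pointwise. It follows that $g_n\to{\rm id}$, $\mathcal E_n=0$ and $\mathcal L_2(\R)\to0$, so both (a) and (b) hold. At $x=g_n(z)$ we have $|z|\le|x|/s_n$, and hence
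\[
|(\log q_n)'(x)|=\left|\frac{z}{g_n'(z)}+\frac{g_n''(z)}{g_n'(z)^2}\right|\le s_n^{-2}(1+|x|).
\]
For $s_n=1/2$, Theorem \ref{thm:main} applies with $A=4$.

Now take $s_n=\Pr(X>n+1)$. Each $q_n$ still satisfies Eq.~\eqref{eq:score}, but with its own constant. Since $g_n(z)<s_nz+n$,
\[
t_n:=\Pr(\widehat X_n>n+1)\le\Pr(Z>1/s_n)\le e^{-1/(2s_n^2)}.
\]
Jensen's inequality on $(n+1,\infty)$ and on its complement gives
\[
\KL(p_X\,\|\,q_n)\ge s_n\log\frac{s_n}{t_n}+(1-s_n)\log\frac{1-s_n}{1-t_n}\ge\frac1{2s_n}-\log2\longrightarrow\infty.
\]

\subsection{Bounded activations}
If $\sigma$ is bounded, e.g., $\sigma=\tanh$, then every network $\bm g$ is bounded. The law of $\widehat X$ then has compact support, and the KL divergence is infinite. Such networks are excluded by Assumption \ref{ass:score}, and also by the analysis in \cite{yang}, which takes $\bm g^{-1}$ to be defined on $\R^d$. Lemmas \ref{lem:weak} and \ref{lem:upgrade} do not depend on the architecture, so Theorem \ref{thm:main} holds unchanged if a linear skip connection or further layers are added.

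\section{Conclusion}
Under the gradient bound of \cite{yang}, a PR-NF converges in the KL divergence as soon as it converges in distribution. This reduces the convergence theorem to one triangle inequality, one local average and dominated convergence, and it removes the determinant penalty from the analysis. We have not addressed how to enforce the gradient bound during training, which would be needed for an unconditional guarantee on trained models.

\begin{thebibliography}{99}

\bibitem{boos}
D.~D. Boos, \emph{A converse to Scheff\'e's theorem}, Ann. Statist., 13 (1985), pp.~423--427.

\bibitem{cheng}
X.~Cheng, J.~Lu, Y.~Tan, and Y.~Xie, \emph{Convergence of flow-based generative models via proximal gradient descent in Wasserstein space}, arXiv:2310.17582, 2023.

\bibitem{draxler}
F.~Draxler, P.~Sorrenson, L.~Zimmermann, A.~Rousselot, and U.~K\"othe, \emph{Free-form flows: Make any architecture a normalizing flow}, in Proc. AISTATS, 2024; arXiv:2310.16624.

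\bibitem{papamakarios}
G.~Papamakarios, E.~Nalisnick, D.~J. Rezende, S.~Mohamed, and B.~Lakshminarayanan, \emph{Normalizing flows for probabilistic modeling and inference}, J. Mach. Learn. Res., 22 (2021), no.~57, pp.~1--64.

\bibitem{piera}
F.~J. Piera and P.~Parada, \emph{On convergence properties of Shannon entropy}, arXiv:0710.1275, 2007.

\bibitem{pinkus}
A.~Pinkus, \emph{Approximation theory of the MLP model in neural networks}, Acta Numer., 8 (1999), pp.~143--195.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu, \emph{Wasserstein continuity of entropy and outer bounds for interference channels}, IEEE Trans. Inform. Theory, 62 (2016), pp.~3992--4002; arXiv:1504.04419.

\bibitem{sweeting}
T.~J. Sweeting, \emph{On a converse to Scheff\'e's theorem}, Ann. Statist., 14 (1986), pp.~1252--1256.

\bibitem{tsybakov}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, New York, 2009.

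\bibitem{yang}
M.~Yang, P.~Wang, D.~del-Castillo-Negrete, Y.~Cao, and G.~Zhang, \emph{A pseudo-reversible normalizing flow for stochastic dynamical systems with various initial distributions}, arXiv:2306.05580, 2023; SIAM J. Sci. Comput., 46 (2024), no.~4. Numbering and comparisons refer to the arXiv version.

\bibitem{yang2}
M.~Yang, P.~Wang, M.~Fan, D.~Lu, Y.~Cao, and G.~Zhang, \emph{Conditional pseudo-reversible normalizing flow for surrogate modeling in quantifying uncertainty propagation}, arXiv:2404.00502, 2024.

\end{thebibliography}

\end{document}
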